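\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\co}[1]{\langle #1\rangle}

\title{Distinguishing level-1 phylogenetic networks\\
with four explicit invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phylogenetic networks describe evolutionary histories in which lineages merge
as well as split. Gross, van Iersel, Janssen, Jones, Long and Murakami proved
that a triangle-free, level-1 semi-directed network with a given number of
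reticulation vertices is generically identifiable under the Jukes--Cantor,
Kimura 2-parameter and Kimura 3-parameter constraints. Their proof depends on
computer algebra and on earlier computer-assisted theorems. We give a short,
self-contained proof that can be checked by hand. It uses four polynomials of
degree at most three, and it treats all three constraints and all cycle lengths
together.

\medskip
\noindent\textbf{Keywords:} phylogenetic networks, identifiability,
phylogenetic invariants, group-based models
\end{abstract}

\section{Introduction}

When species hybridize or exchange genes, different sites of a genome can follow
different trees. A network-based Markov model accounts for this by letting each
site evolve along a random tree contained in a phylogenetic network. The network
can be inferred consistently only if the resulting distribution of site patterns
determines it, at least for almost all values of the numerical parameters. This
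property is called \emph{generic identifiability}.

For networks with a single cycle, of length at least four, generic
identifiability was proved by \citet{GL} under the Jukes--Cantor (JC)
constraints, using Gr\"obner basis computations. \citet{HS} treated the Kimura
2-parameter (K2P) and Kimura 3-parameter (K3P) constraints, using computations
with algebraic matroids. \citet{G21} then allowed any number of disjoint cycles.

\begin{theorem}[\citealp{G21}]\label{thm:main}
Fix $n$ and $r\ge 0$, and impose the JC, K2P or K3P constraints. In the class of
network-based Markov models on triangle-free, level-1 semi-directed networks
with $n$ leaves and $r$ reticulation vertices, the network parameter is
generically identifiable.
\end{theorem}

Their proof starts from the single-cycle results. It compares the level-1
networks on four leaves, including those with triangles, by means of six further
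invariants verified in Macaulay2. A combinatorial analysis of how the cycles of
one network refine those of another then leads to an induction on the number of
leaves.

Several later papers are closely related. \citet{GKM} determine the dimensions
of the network varieties using toric fiber products and tropical geometry.
\citet{CFGHS} study all equivariant models and reduce containments between
network varieties to comparisons of individual blobs. They use ranks of
flattenings when all cycles have length at least six, and computations for
shorter cycles. Building on \citet{Eng}, \citet{BHIM} use inequalities to
identify level-1 networks, up to the directions in triangles, at every parameter
point whose non-trivial eigenvalues lie in $(0,1)$. Their conclusion is stronger
on that region. However, it restricts the parameters of both networks being
compared, whereas Theorem~\ref{thm:main} allows all stochastic matrices that
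satisfy the constraints. Section~\ref{sec:discussion} shows that the two
settings behave differently.

In this paper we prove Theorem~\ref{thm:main} directly from the parametrization.
We show that if all K3P invariants of $N_2$ vanish on the JC model of $N_1$,
then $N_1$ is obtained from $N_2$ by deleting reticulation edges. Cutting along
splits reduces this to the case in which $N_2$ is one cycle with leaves
attached. In that case a two-term linear relation, equation~\eqref{eq:move},
determines where the hybrid leaf can be attached in $N_1$. To see that an
invariant does not vanish, we evaluate it at a point where all but one or two
transition matrices are the identity. We need no computer calculation, dimension
formula, single-cycle theorem or reconstruction from four-leaf subnetworks. The
only result we quote from phylogenetics is the splits-equivalence theorem for
trees.

Some of the ingredients are familiar. Induction across a common split is used by
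\citet{G21}, and the factorization behind it is the toric fiber product
structure of these models \citep{SS,CHM}. Among our four polynomials, $f_1$ and
$f_4$ are classical tree invariants \citep{ES,SS}. The use of a three-leaf tree
invariant to detect a reticulation follows \citet{Eng} and \citet{BHIM}. The
quadric $f_2$ is the known invariant of the 4-cycle under the two-state
symmetric model \citep{CHM,CGHMN}. Our contribution is the argument through
relation~\eqref{eq:move} and the $3\times3$ determinant $f_3$ that it yields,
which shows that these four polynomials suffice.

Section~\ref{sec:prelim} describes the networks and the models.
Section~\ref{sec:sunlet} treats the invariants of a single cycle, and
Section~\ref{sec:splits} treats splits. The proof of Theorem~\ref{thm:main} is
completed in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theory terminology}

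A rooted binary phylogenetic network becomes \emph{semi-directed} when we forget
the directions of all edges that do not enter a reticulation vertex, suppress
vertices of degree two and merge parallel edges. In the triangle-free, level-1
case, the result is an object of the following kind, whose marks record the
remaining directions. Whether it can be rooted will play no role.

\begin{definition}
Let $\X$ be a set of $n\ge2$ taxa. A \emph{network} on $\X$ is a finite
connected simple graph such that
\begin{enumerate}[(i)]
\item its leaves are the elements of $\X$, and all other vertices have degree
three;
\item its cycles are pairwise vertex-disjoint and have length at least four;
\item each cycle has one marked vertex, its \emph{reticulation vertex}.
\end{enumerate}
The two cycle edges at a marked vertex are \emph{reticulation edges}. We write
$r(N)$ for the number of cycles of $N$. Networks are considered up to
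isomorphisms that fix $\X$ and preserve the marks.
\end{definition}

Contracting the cycles of $N$ gives a tree with leaf set $\X$ and no vertices of
degree two. Its edges are the cut-edges of $N$. Each of them induces a
bipartition $A|B$ of $\X$, called a \emph{split} of $N$, which is
\emph{non-trivial} if $|A|,|B|\ge2$. For $n\le3$ there is only one network on
$\X$. For $n\ge4$, a network without non-trivial splits is a \emph{sunlet}, that
is, a cycle with one leaf attached to each of its vertices.

Two bipartitions $A|B$ and $C|D$ \emph{conflict} if each of $A,B$ meets each of
$C,D$. We use the splits-equivalence theorem \citep[Theorem~3.1.4]{SeSt} in the
following form: a binary tree on $\X$ is determined by its $2n-3$ splits, and a
bipartition that conflicts with none of these splits is one of them.

We say that $N$ \emph{displays} $N'$ if $N'$ is obtained by deleting one
reticulation edge from each of some cycles of $N$, removing the marks of these
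cycles, and suppressing vertices of degree two. In this case either $N'=N$ or
$r(N')<r(N)$. A \emph{switching} $\sigma$ keeps one reticulation edge of every
cycle and deletes the other. This leaves a spanning tree $T_\sigma$ of $N$,
which is a subdivision of a binary tree on $\X$.

Let $v_0,v_1,\dots,v_p$ be the vertices of a cycle in cyclic order, where $v_0$
is the reticulation vertex and $p\ge3$. The cycle \emph{induces} the partition
$X_0|X_1|\cdots|X_p$ of $\X$, where $X_i\ne\emptyset$ is the set of leaves
beyond the cut-edge at $v_i$. We call $X_0$ the \emph{hybrid set} of the cycle.

\begin{observation}\label{obs:cycle}
For $1\le i<p$, the edge $v_iv_{i+1}$ of $T_\sigma$ separates
$X_1\cup\dots\cup X_i$ from $X_{i+1}\cup\dots\cup X_p$. The set $X_0$ lies on
the first side if $\sigma$ keeps $v_0v_1$, and on the second side if $\sigma$
keeps $v_0v_p$. An edge of $T_\sigma$ that is not of this form for any cycle
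induces a split of $N$.
\end{observation}

Finally, let $0\in\X$ and let $K$ be a binary tree on $\X\setminus\{0\}$. We
consider two ways of \emph{adding the leaf $0$} to $K$. For an edge $e$, the
tree $K[e]$ is formed by subdividing $e$ and joining the new vertex to $0$. For
distinct edges $e,e'$, the network $K[e,e']$ is formed by subdividing both edges
and joining the two new vertices, and also $0$, to a new reticulation vertex. It
displays $K[e]$ and $K[e']$.

\begin{observation}\label{obs:add}
If $n\ge4$ and every cycle of $N$ has hybrid set $\{0\}$, then $N$ is obtained
by adding the leaf $0$ to a binary tree.
\end{observation}

This is clear if $N$ is a tree. Otherwise every reticulation vertex is the
neighbour of $0$, so there is just one cycle. Deleting $0$ and $v_0$ leaves a
tree whose only vertices of degree two are $v_1$ and $v_p$. They are not
adjacent, since $p\ge3$, and so they subdivide distinct edges.

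\subsection{Network-based Markov models}

Identify the four DNA bases with the group
$G=\mathbb Z_2\times\mathbb Z_2=\{0,h,k,l\}$, so that $h+k=l$. Under the K3P
constraints, the transition matrix of an edge $e$ adds to the current base a
random increment $\xi_e\in G$, whose distribution is arbitrary. The K2P
constraints make two specified non-zero increments equally likely, and the JC
constraints make all three equally likely. The two reticulation edges of each
cycle also carry \emph{weights} $\delta$ and $1-\delta$, where
$\delta\in(0,1)$ depends on the cycle.

To generate a site, choose a switching $\sigma$ with probability $w_\sigma$, the
product of the weights of the reticulation edges it keeps. Put a uniformly
random base at any vertex and propagate it along $T_\sigma$ with independent
increments. Let $Z_x$ be the base at the leaf $x$. The \emph{model} $\M_N$ is
the set of all distributions of $(Z_x)_{x\in\X}$ that arise in this way.

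We use Fourier coordinates \citep{ES,SS}. For $g\in G^\X$ and $s\in G$, put
\[
q(g)=\mathbb E\prod_{x\in\X}(-1)^{g_x\cdot Z_x},
\qquad a_e(s)=\mathbb E\,(-1)^{s\cdot\xi_e}.
\]
These are invertible linear changes of coordinates. As the initial base is
uniform, $q(g)=0$ unless $\sum_xg_x=0$. We call $g$ a \emph{pattern} if this sum
is zero, and we keep only the coordinates indexed by patterns. Independence of
the increments gives
\begin{equation}\label{eq:param}
q(g)=\sum_\sigma w_\sigma\prod_{e\in T_\sigma}
a_e\Big(\sum_{x\in Y_{e,\sigma}}g_x\Big),
\end{equation}
where $Y_{e,\sigma}$ is the set of leaves on one side of $e$ in $T_\sigma$. The
inner sum is the same for both sides, and we call it the \emph{argument} of $e$.

We always have $a_e(0)=1$, so the zero pattern has coordinate $1$. The numbers
$a_e(h),a_e(k),a_e(l)$ are free parameters under K3P. Two specified ones are
equal under K2P, and all three are equal under JC. If all three equal $t$, we
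say that $e$ has \emph{value} $t$. Then $a_e(s)=t^{|s|}$, where $|0|=0$ and
$|s|=1$ for $s\ne0$.

One can also place the parameters on a rooted version of $N$, as \citet{G21} do.
Suppressing a vertex then multiplies two of the functions $a_e$, and merging
parallel edges takes their weighted average. Thus the parameters of $N$ are
polynomials in the rooted parameters, and all their values are attained. The
model is therefore the same, and a non-zero polynomial in the parameters of $N$
is also non-zero in the rooted parameters. Our proof applies to either
convention.

\subsection{Varieties and generic identifiability}

\begin{definition}
The network parameter of a class of models is \emph{generically identifiable}
if, whenever $N_1\ne N_2$ are networks of the class on the same leaf set, the
numerical parameters of $N_1$ that give a distribution in $\M_{N_2}$ form a set
of Lebesgue measure zero.
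\end{definition}

In \eqref{eq:param} we now allow complex parameters, still with $a_e(0)=1$ and
with the two weights of each cycle summing to $1$. An \emph{invariant} of $N$ is
a polynomial in the coordinates $q(g)$ that vanishes for all K3P parameters. Let
$\V_N$ be the common zero set of the invariants of $N$, and let $\J_N$ be the
set of vectors $q$ given by JC parameters. Thus $\J_{N_1}\subseteq\V_{N_2}$
means that every K3P invariant of $N_2$ vanishes for all JC parameters of $N_1$.

\begin{observation}\label{obs:display}
If $N$ displays $N'$, then every vector $q$ given by $N'$ is given by $N$ under
the same constraints. In particular, $\J_{N'}\subseteq\J_N$.
\end{observation}

Indeed, give weight $0$ to the deleted edges. Each edge of $N'$ corresponds to a
path in $N$. Put its parameters on one edge of this path, and give the other
edges value $1$.

\begin{observation}\label{obs:zero}
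Let $N$ be $K[e]$ or $K[e,e']$, and let $g$ be a pattern with $g_0=0$. Then the
product in \eqref{eq:param} does not depend on $\sigma$, and $q(g)$ is the
corresponding coordinate of $K$, where a subdivided edge carries the product of
the parameters of its two halves.
\end{observation}

This holds because the pendant edge of $0$ and any kept reticulation edge have
argument $0$, and the position of the leaf $0$ affects no other argument
\citep[compare][Lemma~2.6]{BHIM}.

\section{Invariants of sunlet networks}\label{sec:sunlet}

In this section $\X=\{0,1,\dots,m\}$ with $m\ge3$. Let $S$ be the sunlet with
cycle $v_0,v_1,\dots,v_m$, reticulation vertex $v_0$, and leaf $i$ attached to
$v_i$. Deleting $0$ and $v_0$ and suppressing $v_1$ and $v_m$ gives a binary
tree $L$. Its edges are the pendant edges $e_1,\dots,e_m$ of the leaves
$1,\dots,m$, and the edges $v_iv_{i+1}$ for $2\le i\le m-2$. We have
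$S=L[e_1,e_m]$.

We write $q_{xyz}(s,s',s'')$ for the coordinate whose pattern has entries
$s,s',s''$ at the leaves $x,y,z$ and is zero elsewhere, and similarly for longer
lists of leaves. If every listed entry is $h$, we write just $\co{xy}$ or
$\co{wxyz}$. For distinct leaves $x,y,z\ne0$, let
\[
f_1=q_{xyz}(h,h,0)\,q_{xyz}(k,0,k)\,q_{xyz}(0,l,l)
    -q_{xyz}(h,l,k)\,q_{xyz}(k,h,l).
\]
For $1<i<m$, let
\[
f_2=\co{01im}-\co{01}\co{im}+\co{0i}\co{1m}-\co{0m}\co{1i}.
\]
For $1<i<j<m$, let $f_3$ be the determinant of the $3\times3$ matrix whose rows,
for $s=0,h,k$, are
\[
\big(\,q_{01ijm}(h,0,s,s+h,0),\quad q_{01ijm}(0,h,s,s+h,0),\quad
q_{01ijm}(0,0,s,s+h,h)\,\big).
\]

\begin{lemma}\label{lem:vanish}
The polynomials $f_1$, $f_2$ and $f_3$ are invariants of $S$.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:zero}, the coordinates in $f_1$ are coordinates of the
tree $L$. Every edge of $L$ has a side containing at most one of $x,y,z$. Hence
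$q_{xyz}(s,s',s'')=\lambda(s)\mu(s')\nu(s'')$ for some functions with
$\lambda(0)=\mu(0)=\nu(0)=1$. Both terms of $f_1$ therefore equal
$\lambda(h)\lambda(k)\mu(h)\mu(l)\nu(k)\nu(l)$.

For $f_2$ and $f_3$ we may assume, by continuity, that no parameter is zero. Let
$g$ be a pattern with $g_0=h$. For $x\in\{1,m\}$, let $g^{(x)}$ be obtained from
$g$ by adding $h$ to the entries at $0$ and $x$. We claim that there are
functions $\alpha,\beta\colon G\to\mathbb C$, depending only on the parameters,
such that
\begin{equation}\label{eq:move}
q(g)=\alpha(g_1)\,q(g^{(1)})+\beta(g_m)\,q(g^{(m)}).
\end{equation}
Write \eqref{eq:param} as $q=\delta M_1+(1-\delta)M_m$, where $M_x$ is the
product for the switching that keeps $v_0v_x$. In the tree that keeps $v_0v_1$,
the path from $0$ to $1$ has three edges, say $b,c,d$ in this order. Replacing
$g$ by $g^{(1)}$ changes their arguments from $h,h,g_1$ to $0,0,g_1+h$, and it
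changes no other argument. Thus
\[
\delta M_1(g)=\alpha(g_1)M_1(g^{(1)}),\qquad\text{where}\quad
\alpha(s)=\delta\,a_b(h)\,a_c(h)\,\frac{a_d(s)}{a_d(s+h)}.
\]
Moreover $M_1(g^{(1)})=q(g^{(1)})$ by Observation~\ref{obs:zero}. The term
$(1-\delta)M_m(g)$ is treated symmetrically, which proves \eqref{eq:move}.

By \eqref{eq:move}, the first column of the matrix defining $f_3$ is $\alpha(0)$
times the second plus $\beta(0)$ times the third. So $f_3=0$. The same relation
gives
\begin{align*}
\co{01im}&=\alpha(h)\co{im}+\beta(h)\co{1i}, &
\co{01}&=\alpha(h)+\beta(0)\co{1m},\\
\co{0i}&=\alpha(0)\co{1i}+\beta(0)\co{im}, &
\co{0m}&=\alpha(0)\co{1m}+\beta(h).
\end{align*}
When these are substituted into $f_2$, the eight terms cancel in pairs.
\end{proof}

\begin{lemma}\label{lem:tests}
Let $N$ be a network on $\X$ and let $e$ be an edge of $L$.
\begin{enumerate}[(i)]
\item If $\J_N\subseteq\V_S$, then every cycle of $N$ has hybrid set $\{0\}$.
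\item If $\J_{L[e]}\subseteq\V_S$, then $e\in\{e_1,e_m\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$. Whenever a conclusion fails, we give JC parameters at which one
of the invariants of Lemma~\ref{lem:vanish} is non-zero. All edges not mentioned
have value $1$.

(i) Suppose that a cycle of $N$ induces $X_0|\cdots|X_p$ with $X_0\ne\{0\}$.
Since $p\ge3$, we can choose leaves $x\in X_0$, $y\in X_i$ and $z\in X_j$, all
different from $0$, with $1\le i<j\le p$. Give value $t$ to the edge joining the
$i$th and $(i+1)$st vertices of this cycle, and let all weights be $1/2$. By
Observation~\ref{obs:cycle}, this edge separates $y$ from $z$ in every
$T_\sigma$, and $x$ lies on each side with probability $1/2$. Hence
$q_{xyz}(s,s',s'')=(t^{|s'|}+t^{|s''|})/2$, and
\[
f_1=\Big(\frac{1+t}{2}\Big)^2t-t^2=\frac{t(1-t)^2}{4}\ne0.
\]

(ii) Suppose first that $e=e_i$ with $1<i<m$. Give value $t$ to the edge of
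$L[e]$ that separates $\{0,i\}$ from the other leaves. Then
$\co{01im}=\co{0i}=\co{1m}=1$, and the other four coordinates in $f_2$ equal
$t$. So $f_2=2-2t^2\ne0$.

The remaining case is $e=v_iv_j$ with $j=i+1$ and $1<i<j<m$. Give value $t$ to
both halves of $e$ in $L[e]$. A pattern $g$ supported on $\{0,1,i,j,m\}$ then
has $q(g)=t^{|g_1+g_i|+|g_j+g_m|}$, and so
\[
f_3=\det\begin{pmatrix}t&t^2&1\\ t&1&t^2\\ t^2&t^2&t^2\end{pmatrix}
=t^2(t-1)^3(t+1)\ne0.\qedhere
\]
\end{proof}

\section{Splits of triangle-free level-1 networks}\label{sec:splits}

Let $A|B$ be a split of a network $N$, induced by the cut-edge $e$. A switching
consists of independent choices on the two sides of $e$. The argument of an edge
on the $A$ side can be computed from its side facing away from $e$, so it
depends only on $g|_A$ and on the choices on the $A$ side. The same holds for
$B$. Thus \eqref{eq:param} factors as
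\begin{equation}\label{eq:factor}
q(g)=F_A(g|_A)\;a_e\Big(\sum_{x\in A}g_x\Big)\;F_B(g|_B),
\end{equation}
where $F_A$ and $F_B$ are the weighted sums of products over the edges on the
two sides. They satisfy $F_A(0)=F_B(0)=1$.

\begin{lemma}\label{lem:splits}
If $\J_{N_1}\subseteq\V_{N_2}$, then every split of $N_2$ is a split of $N_1$.
\end{lemma}

\begin{proof}
Let $A|B$ be a split of $N_2$. By \eqref{eq:factor}, for $x,x'\in A$ and
$y,y'\in B$ the polynomial
\[
f_4=\co{xy}\co{x'y'}-\co{xy'}\co{x'y}
\]
is an invariant of $N_2$. Suppose that a tree displayed by $N_1$ has a split
$C|D$ that conflicts with $A|B$. Choose the four leaves so that $x,y\in C$ and
$x',y'\in D$. Give value $t\in(0,1)$ to the edge inducing $C|D$ and value $1$ to
all other edges. Then $f_4=1-t^2\ne0$, although this point lies in $\J_{N_1}$ by
Observation~\ref{obs:display}. So there is no such conflict, and by the
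splits-equivalence theorem $A|B$ is a split of every tree $T_\sigma$ of $N_1$.

Suppose that $A|B$ is not a split of $N_1$. By Observation~\ref{obs:cycle},
after exchanging $A$ and $B$ and reversing the cyclic order if necessary, some
cycle of $N_1$ induces a partition with
\[
A=X_0\cup\dots\cup X_i,\qquad B=X_{i+1}\cup\dots\cup X_p,\qquad 1\le i<p.
\]
Here $i\le p-2$, because $X_p$ is one side of a split of $N_1$. A switching that
keeps $v_0v_p$ gives a tree with the split
$(X_0\cup X_p)\,|\,(X_1\cup\dots\cup X_{p-1})$. This split conflicts with $A|B$,
since $X_0,X_1\subseteq A$ and $X_{p-1},X_p\subseteq B$. This contradicts the
first paragraph.
\end{proof}

For a split $A|B$ of $N$, let $N/A$ be the network obtained by replacing
everything on the $A$ side of the cut-edge by a single leaf $x\in A$. When we
compare two networks, we use the same $x$ for both.

\begin{lemma}\label{lem:restrict}
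Suppose that $\J_{N_1}\subseteq\V_{N_2}$.
\begin{enumerate}[(i)]
\item If $A|B$ is a split of both networks, then
$\J_{N_1/A}\subseteq\V_{N_2/A}$.
\item If $N_1$ and $N_2$ are obtained by adding the leaf $0$ to trees $K_1$ and
$K_2$, then $\J_{K_1}\subseteq\V_{K_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case, call the smaller networks $N_1'$ and $N_2'$. Let $\pi$ be the
projection onto the coordinates whose patterns are supported on their leaf set.
We claim that $\pi$ sends K3P vectors of $N_2$ to K3P vectors of $N_2'$, and
that $\J_{N_1'}\subseteq\pi(\J_{N_1})$. Given this, if $f$ is an invariant of
$N_2'$, then $f\circ\pi$ is an invariant of $N_2$. It vanishes on $\J_{N_1}$,
and so $f$ vanishes on $\J_{N_1'}$, as required.

In case (ii), the claim follows from Observation~\ref{obs:zero}. In case (i),
for patterns supported on $B\cup\{x\}$, the product of the first two factors in
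\eqref{eq:factor} is a function of $g_x$ that equals $1$ at $0$. It serves as
the parameter of the pendant edge of $x$ in the smaller network. This function
equals $a_e$ if all edges on the $A$ side have value $1$, so every JC parameter
for that pendant edge is attained.
\end{proof}

\section{Distinguishability of triangle-free level-1 networks}\label{sec:main}

The next lemma combines the two preceding sections. It makes no assumption on
the numbers of reticulation vertices.

\begin{lemma}\label{lem:main}
Let $N_1$ and $N_2$ be networks on $\X$. If $\J_{N_1}\subseteq\V_{N_2}$, then
$N_2$ displays $N_1$.
\end{lemma}

\begin{proof}
We use induction on $n=|\X|$. For $n\le3$ there is only one network, so let
$n\ge4$.

Suppose that $N_2$ has a non-trivial split $A|B$. By Lemma~\ref{lem:splits}, it
is also a split of $N_1$. By Lemma~\ref{lem:restrict}(i) and induction, $N_2/A$
displays $N_1/A$, and $N_2/B$ displays $N_1/B$. Each $N_i$ is recovered by
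gluing $N_i/A$ and $N_i/B$ along their copies of the cut-edge. Performing both
sets of deletions in $N_2$ therefore gives $N_1$.

Otherwise $N_2$ is a sunlet, and we label the leaves so that $N_2=S=L[e_1,e_m]$
as in Section~\ref{sec:sunlet}. By Lemma~\ref{lem:tests}(i) and
Observation~\ref{obs:add}, the network $N_1$ is obtained by adding the leaf $0$
to a binary tree $K$. Lemma~\ref{lem:restrict}(ii) gives $\J_K\subseteq\V_L$. By
Lemma~\ref{lem:splits}, every split of $L$ is a split of $K$, and so $K=L$.
Hence $N_1=L[e]$, or $N_1=L[e,e']$ with $e\ne e'$. By
Observation~\ref{obs:display} and Lemma~\ref{lem:tests}(ii), the edge $e$, and
also $e'$ if present, belongs to $\{e_1,e_m\}$. Thus $N_1$ is $L[e_1]$, $L[e_m]$
or $S$, and $S$ displays all three.
\end{proof}

We can now deduce the main theorem.

\begin{restated}
Fix $n$ and $r\ge 0$, and impose the JC, K2P or K3P constraints. In the class of
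network-based Markov models on triangle-free, level-1 semi-directed networks
with $n$ leaves and $r$ reticulation vertices, the network parameter is
generically identifiable.
\end{restated}

\begin{proof}
Let $N_1\ne N_2$ belong to the class. Since $r(N_1)=r(N_2)$, the network $N_2$
does not display $N_1$. By Lemma~\ref{lem:main}, some invariant $f$ of $N_2$
does not vanish on $\J_{N_1}$. The chosen constraints allow only K3P parameters,
so $f$ vanishes on $\M_{N_2}$. They allow all JC parameters, so substituting
\eqref{eq:param} for $N_1$ into $f$ gives a non-zero polynomial in the free
numerical parameters of $N_1$. Every parameter point whose distribution lies in
$\M_{N_2}$ is a real zero of this polynomial. These points therefore form a set
of Lebesgue measure zero.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof also determines all containments between the network varieties. Under
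any one of the three constraints, the Zariski closure of the image of
\eqref{eq:param} lies between $\J_N$ and $\V_N$. By Lemma~\ref{lem:main} and
Observation~\ref{obs:display}, the variety of $N_1$ is contained in that of
$N_2$ exactly when $N_2$ displays $N_1$. In particular, we recover the algebraic
statement proved by \citet{G21}: there is no such containment when $N_1\ne N_2$
and $r(N_1)\ge r(N_2)$. Containment criteria of this kind are also given by
\citet[Theorem~1.3]{CFGHS} for cycles of length at least six, with
model-specific refinements for shorter cycles, so we claim no priority for the
criterion itself.

The number of reticulation vertices in Theorem~\ref{thm:main} cannot be left
free. In the sunlet $S$, take $\delta=1/2$ and give the edge $v_0v_m$ value $0$,
which corresponds to the uniform stochastic matrix. Then $q(g)=M_1(g)$ if
$g_0=0$, and $q(g)=M_1(g)/2$ otherwise. This is a distribution on the tree
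$L[e_1]$, with the transition matrix at the leaf $0$ replaced by its average
with the uniform matrix. So a set of parameters of $L[e_1]$ of positive measure
gives distributions in $\M_S$. The parameter space of \citet{BHIM} excludes such
points, and on that space the number of reticulation vertices is identifiable.

Triangle-freeness is essential in Lemma~\ref{lem:tests}(i), where it lets us
detect a cycle without using the leaf $0$. The level-1 assumption ensures that
the only pieces left after cutting along splits are three-leaf trees and
sunlets. For networks of higher level, it would be interesting to know whether
relations like \eqref{eq:move}, applied to one hybrid leaf at a time, can again
take the place of computer calculations.

\end{document}
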